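# Paying to Diffuse: Upper and Lower Bounds for Penalized Heat Source Selection on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The learning to diffuse (LTD) model of Liu et al. chooses heat sources to maximize total temperature minus opening costs, and leaves this objective without an approximation guarantee. We study it in terms of the margin $\mu$, the fraction of a solution's temperature gain that remains after its costs are paid. General submodular methods give a ratio of about $\mu/2$ for small $\mu$, which is optimal for facility location. Undirected diffusion admits a polynomially better ratio. For unit source temperatures, without guidance or the discriminative regularizer, we give a randomized polynomial-time algorithm with expected ratio $\Omega(\sqrt{\mu\ln(2/\mu)})$. It allows arbitrary nonnegative costs and a bound on the number of sources. Guidance can be included at a loss depending only on the ratio of fidelity to dissipation. Under the Unique Games Conjecture, for every fixed small $\mu$, improving the ratio by more than an absolute constant factor is NP-hard on general undirected graphs.

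**Index Terms**—Graph diffusion, heat source selection, submodularity, semidefinite programming, hardness of approximation

## 1 Introduction

A diffusion on a graph spreads information from a few source nodes to all the others, so its result depends on where the sources are placed. In LTD [1], this placement is an optimization problem. When all sources have unit temperature, the total stable temperature $L(S)$ is monotone and submodular, and greedy selection achieves $1-1/e$ of the optimum [2], [3].

To let the data determine the number of sources, Liu et al. subtract an opening cost and maximize $\hat H(S)=L(S)-W(S)$. They observe that the greedy guarantee is then lost, and they support a stopping rule by experiments. We ask how much of a guarantee any efficient algorithm can recover.

Existing theory offers two kinds of bounds against a comparison set $O$. The first is $(1-1/e)L(O)-W(O)$ [4], [5], which is negative when costs consume most of the gain. The second, for an unrestricted number of sources, is

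$$L(O)-W(O)-W(O)\ln\frac{L(O)}{W(O)},\tag{1}$$

due to Feige et al. [6] and Jin et al. [7]. For the margin $\mu=\hat H(O)/L(O)$, this equals $(\mu/2+O(\mu^2))\hat H(O)$. It cannot be improved for general facility location [6].

Both bounds ignore the fact that a node which interacts with two sources also conducts heat between them. Hence, if many members of $O$ interact with a competing node, they must interact with each other, at second order. Our contributions follow from this observation:

1. We obtain the expected ratio $\Omega(\sqrt{\mu\ln(2/\mu)})$ for undirected diffusion with unit source temperatures and no guidance. With guidance, the ratio decreases by at most a factor $(1+\lambda/z_g)^2$, where $\lambda$ is the fidelity weight and $z_g$ is the dissipation (Theorem 1).
2. Under the Unique Games Conjecture, we prove that the ratio without guidance is optimal up to an absolute constant for every fixed small $\mu$, even when all costs are equal (Theorem 2).
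3. We show that the stopping rule of [1] can have an arbitrarily small ratio at margin $1/2$ (Proposition 1).

Throughout, the discriminative regularizer of [1] is switched off, as it is in that paper's saliency objective.

## 2 A Brief Review of Source Selection

Kim et al. [2] used submodular temperature maximization for segmentation. Related objectives arise in opinion dynamics [8] and discounted hitting problems [9], where the guarantees also come from submodularity. Khanna and Lucier [10] showed that undirectedness improves the greedy constant in the independent cascade model, without opening costs. We know of no earlier bound better than (1) for penalized diffusion at small margins. Measuring approximation by the cost-to-revenue ratio of a solution is the idea of [6].

Our algorithm borrows from two other areas. Scanning candidates by size and accepting those with little interference is used in wireless scheduling [11]. Extracting a sparse subset by Gaussian projection of a semidefinite solution goes back to Karger, Motwani and Sudan [12] and Halperin [13]. The new step is Lemma 1, which uses the Green matrix of the diffusion to connect these methods.

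Our lower bound uses a standard long-code graph and its influence decoding [14], [15]. Choosing the density of the planted set to be inverse logarithmic follows Austrin, Khot and Safra [16]. A proof of Khot's Unique Games Conjecture [17] has recently been announced [18]. We keep the conjecture as an explicit hypothesis.

## 3 Preliminaries

### 3.1 Notations and Definitions

Let $V$ carry symmetric conductances $k(p,q)\ge0$, with positive semidefinite Laplacian $\Delta$. We are given a dissipation $z_g>0$, a fidelity weight $\lambda\ge0$, a guidance map $u:V\to[0,1]$ and temperatures $s:V\to\mathbb R$. As in [1, Eq. (10)], the stable temperature with sources $S$ satisfies

$$f_S=s\ \text{ on }S,\qquad \Delta f_S+(z_g+\lambda)f_S=\lambda u\ \text{ on }V\setminus S .$$

Define

$$M=\mathrm{Id}+\frac{\Delta}{z_g+\lambda},\qquad G=M^{-1},\qquad b=Ms-\frac{\lambda u}{z_g+\lambda}.$$

We assume that **every entry of $b$ is positive**, and put $\kappa=\max b/\min b$. For unit temperatures $s\equiv1$ this assumption always holds, with $\kappa\le1+\lambda/z_g$. Some condition on $s$ is needed even for monotonicity, since a source at temperature zero cools its neighbors.

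Let $h_S$ equal $1$ on $S$ and satisfy $Mh_S=0$ elsewhere. Put $c_j=1/G_{jj}$. For a single source,

$$h_j(i):=h_{\{j\}}(i)=c_jG_{ij}.$$

For a vector $x$, we write $x(S)=\sum_{j\in S}x_j$. The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$.

### 3.2 Problem Statement

Given candidates $F\subseteq V$, costs $w_j\ge0$ and an integer $n\ge1$, call $S\subseteq F$ *feasible* if $|S|\le n$. All input numbers are rational. We maximize

$$\hat H(S)=L(S)-W(S),\qquad L(S)=\sum_{p\in V}\big(f_S(p)-f_\emptyset(p)\big),\qquad W(S)=\sum_{j\in S}w_j .$$

Subtracting $f_\emptyset$ makes $\hat H(\emptyset)=0$ and changes nothing when $\lambda=0$. A set $O$ has *margin at least $\mu$* if $\hat H(O)\ge\mu L(O)>0$.

We divide $L$, $w$ and $b$ by $\min b$, so that $1\le b\le\kappa$. For a single node, write $\ell_j=L(\{j\})$ and $\mu_j=1-w_j/\ell_j$.

## 4 Selecting Sources by Pooling and Thinning

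We first collect a pool of candidates whose interactions may be too large for them to be profitable together. We then keep a small random part of the pool. Proofs for this section are in Appendices A and B.

### 4.1 A Pool of Weakly Interacting Candidates

For an integer $t\ge0$, put

$$\theta=2^{-t},\quad K=t+1,\quad \eta=\theta^{1/4},\quad \Lambda=\theta\sqrt K,\quad \varphi(x)=\min\{x,\theta\sqrt x\}.$$

The function $\varphi$ is increasing and subadditive, and $\varphi(\eta x)\le\sqrt\eta\,\varphi(x)$.

Let $F_t=\{j\in F:\theta^2/4<\mu_j\le\theta^2\}$. Sort $F_t$ by nonincreasing $c_j$, and write $p\prec j$ when $p$ comes earlier. Starting from $U=\emptyset$, classify each node $i$ in turn:

- It is *tied* if $h_j(i)>\eta$ for some $j\in U$.
- Otherwise, it is *crowded* if $\sum_{j\in U}\varphi(h_j(i))>\Lambda$.
- Otherwise, it is *accepted* and added to $U$.

Stop when $F_t$ is exhausted or $|U|=Kn$. For $p\prec j$ in $U$ and for $Z\subseteq U$, define

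$$a(p,j)=\varphi(h_p(j))+\frac{\theta^2}{n},\qquad J(Z)=\sum_{p\prec j\text{ in }Z}c_j\,a(p,j).$$

Since $\Lambda\le1$, every $j\in U$ satisfies

$$\sum_{p\in U,\ p\prec j}a(p,j)\le\Lambda+K\theta^2\le2\Lambda.\tag{2}$$

The central lemma compares the pool with any well separated solution. Either the pool outweighs that solution by a factor of order $K$, or it contains a heavy subset with very little interaction.

**Lemma 1:** Let $O\subseteq F_t$ satisfy $|O|\le n$ and $h_{O\setminus\{i\}}(i)\le\theta^2$ for all $i\in O$. Put $E=\mathbf 1^\top h_O$. Then some $I\subseteq U$ satisfies

$$E\lesssim c(U)/K+c(I),\qquad J(I)\le2K^2\theta^{3/2}E .$$

### 4.2 Thinning the Pool by Semidefinite Programming

**Cleaning:** Given $Z\subseteq U$, keep those $j\in Z$ that have fewer than $n$ predecessors in $Z$ and satisfy $\sum_{p\in Z,\,p\prec j}h_p(j)\le\theta^2/(16\kappa)$.

**Lemma 2:** The cleaned set $S$ is feasible, and

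$$\hat H(S)\ge\Phi(Z):=\theta^2c(Z)/8-2\kappa J(Z).$$

**Independent sampling:** Let $Z_0$ contain each node of $U$ independently with probability $r_0=\theta/(192\kappa\sqrt K)$.

**Correlated sampling:** To exploit the unknown set $I$, solve the following semidefinite program over vectors $\xi_0$ and $(\xi_j)_{j\in U}$:

$$\begin{aligned}\max\quad&\sum_jc_jx_j-\theta^{-5/4}\sum_{p\prec j}c_j\,a(p,j)\langle\xi_p,\xi_j\rangle\\ \text{s.t.}\quad&\|\xi_0\|=1,\quad x_j=\|\xi_j\|^2=\langle\xi_j,\xi_0\rangle,\quad\langle\xi_p,\xi_j\rangle\ge0.\end{aligned}\tag{3}$$

For each $\alpha\in\{1/2,1/4,\dots\}$ with $\alpha\ge1/(2K)$, let $U_\alpha=\{j:\alpha<x_j\le2\alpha\}$. Sample centered, jointly Gaussian variables $(g_j)_{j\in U_\alpha}$ with variance one and

$$\mathbb E\,g_pg_j=\frac{\langle\xi_p,\xi_j\rangle-x_px_j}{2\alpha}\qquad(p\ne j).$$

Such variables exist because the Gram matrix of the vectors $(\xi_j-x_j\xi_0)/\sqrt{2\alpha}$ has these off-diagonal entries and diagonal entries at most one. Put

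$$\sigma^2=K/30,\quad D=e^{\sigma^2},\quad r_\alpha=r_0D^{\alpha/4},\quad Y_j=r_\alpha e^{\sigma g_j-\sigma^2/2}.$$

Given $g$, place each $j\in U_\alpha$ in $Z_\alpha$ independently with probability $\min\{1,Y_j\}$.

**Lemma 3:** Let $P_t$ be the largest of the values $\mathbb E\,\Phi(Z_\alpha)$, including $\alpha=0$, and let $Q_t=\kappa P_t/(\theta^3\sqrt K)$. Then $c(U)/K\lesssim Q_t$. If $\theta$ is below a suitable absolute constant, then also

$$c(I)-\theta^{-5/4}J(I)\lesssim Q_t\qquad\text{for all }I\subseteq U.$$

### 4.3 The Algorithm and Its Guarantee

**Algorithm 1** Pooling and Thinning

```
Compute G, and c_j and μ_j for every candidate j.
for each t with F_t nonempty do
    Build the pool U and solve (3).
    Sample Z_0 and every Z_α, and clean each of them.
end for
Return the best of the cleaned sets and the empty set.
```

There are at most $|F|$ nonempty classes, and each relevant $t$ is polynomial in the input length. Polynomially many bits of precision suffice for the numerical steps, with an effect only on the constants.

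**Theorem 1:** For an undirected instance with $b>0$, Algorithm 1 runs in randomized polynomial time and returns a feasible set $S$. For every $\mu\in(0,1]$ and every feasible $O$ with margin at least $\mu$,

$$\mathbb E\,\hat H(S)\ \ge\ \frac{c_*}{\kappa^2}\sqrt{\mu\ln(2/\mu)}\ \hat H(O),$$

where $c_*>0$ is an absolute constant. For unit source temperatures, $\kappa\le1+\lambda/z_g$.

The algorithm does not need to know $\mu$.

## 5 Lower Bounds

Both constructions use $s\equiv1$, $\lambda=0$, $z_g=1$, $F=V$ and $n=|V|$. In particular, $\kappa=1$.

### 5.1 The Greedy Stopping Rule

The rule in [1] repeatedly adds the node that increases $\hat H$ the most, and stops when no increase is positive.

**Proposition 1:** For every $m\ge2$, there is an instance on $m+1$ nodes where this rule obtains $2$, while a set with margin at least $1/2$ obtains more than $m/2$.

*Proof:* Take a star with $m$ leaves and unit conductances. Charge $1/2$ for a leaf and $m/2-1$ for the center. The center alone has $L=1+m/2$, and hence profit $2$. A single leaf has $L=1+(m+1)/(m+3)$, and hence profit below $3/2$. The rule therefore selects the center. Each leaf now has temperature $1/2$ and zero marginal profit, so the rule stops. The set of all leaves has $L=m+m/(m+1)$ and $W=m/2$. ∎

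### 5.2 Arbitrary Polynomial-Time Algorithms

**Theorem 2:** Assume the Unique Games Conjecture. There is an absolute constant $C$ such that, for every fixed $0<\mu\le1/512$, it is NP-hard to distinguish the following cases, given an undirected instance and a number $P>0$:

1. Some set $O$ has margin at least $\mu$ and $\hat H(O)\ge P$.
2. Every set $S$ has $\hat H(S)\le C\sqrt{\mu\ln(2/\mu)}\,P$, and the first case fails.

This holds with unit source temperatures, no guidance, conductances at most one, and equal opening costs.

The proof is in Appendix C. In its instances $P$ is a constant fraction of $|V|$, so a guarantee in expectation can be amplified by repetition. Thus, under the conjecture, the dependence on $\mu$ in Theorem 1 is also optimal for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Conclusions and Future Work

For unit-temperature sources without guidance on general undirected graphs, the best ratio for the penalized objective at small margin $\mu$ is $\Theta(\sqrt{\mu\ln(1/\mu)})$, under the stated complexity assumptions. A constant guarantee is therefore impossible, but the general submodular bound can be improved polynomially.

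Three questions remain. First, we have not optimized $c_*$, and our improvement over (1) is asymptotic as $\mu\to0$. Second, we have not determined the best dependence on $\kappa$. The choice $s=u$ on $F$ made in [1] is covered only when it extends to $V$ with $b>0$. Third, our hard instances are not superpixel graphs, whose geometry may allow better ratios.

## Appendix A: The Green Matrix

Let $G^S$ be the inverse of $M$ restricted to $V\setminus S$, padded with zeros. The matrix $M$ is symmetric, has nonpositive off-diagonal entries, and satisfies $M\mathbf 1=\mathbf 1$. Hence $G^S$ is symmetric and entrywise nonnegative, and $0\le h_S\le1$. We also use the maximum principle: if $Mf=0$ off $S$ and $f\le1$ on $S$, then $f\le h_S$.

Block inversion gives, for $j\notin S$,

$$G^S_{pq}-G^{S\cup\{j\}}_{pq}=\frac{G^S_{pj}\,G^S_{jq}}{G^S_{jj}}.\tag{4}$$

In particular, $G^S$ decreases entrywise as $S$ grows. The ratio $G^S_{pj}/G^S_{jj}$ is the probability that the associated killed walk from $p$ reaches $j$ before $S$, so it decreases too. Therefore **the right side of (4) is nonincreasing in $S$**. Taking $S=\emptyset$ in (4) also gives

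$$G_{pq}\ge h_j(p)\,G_{jq}.\tag{5}$$

Checking the equations on and off $S$ shows that $h_S=(G-G^S)\mathbf 1$ and, before rescaling, $f_S-f_\emptyset=(G-G^S)b$. By symmetry,

$$L(S)=b^\top h_S.$$

Consequently $h_S(p)$ and $L(S)$ are monotone and submodular in $S$, and vanish at $S=\emptyset$. Moreover $\ell_j=c_j(Gb)_j\in[c_j,\kappa c_j]$.

We next show that, for $j\notin S$,

$$\ell_j-2\kappa c_jh_S(j)\ \le\ L(S\cup\{j\})-L(S)\ \le\ \ell_j\big(1-h_S(j)\big).\tag{6}$$

By (4), the middle expression equals $(1-h_S(j))(G^Sb)_j/G^S_{jj}$. The quotient $(G^Sb)_j/G^S_{jj}$ decreases with $S$, which gives the upper bound. For the lower bound, use $1/G^S_{jj}\ge c_j$ and $(G^Sb)_j\ge(Gb)_j-\kappa h_S(j)$. The middle expression is then at least $(1-h_S(j))(\ell_j-\kappa c_jh_S(j))$. Expanding and using $\ell_j\le\kappa c_j$ proves (6).

## Appendix B: Proof of Theorem 1

### B.1 Proof of Lemma 1

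Let $e=Mh_O$. This vector is nonnegative and supported on $O$. It satisfies $Ge=h_O$ and $e(O)=E$. Since $G_{ii}e_i\le h_O(i)=1$, we have $e_i\le c_i$ on $O$.

Fix $i\in O$. The function $\sum_{i'\ne i}e_{i'}G_{\cdot i'}$ is at most one and is annihilated by $M$ outside $O\setminus\{i\}$. By the maximum principle, its value at $i$ is at most $h_{O\setminus\{i\}}(i)\le\theta^2$. Hence

$$\sum_{i\ne i'}e_ie_{i'}G_{ii'}\le\theta^2E,\tag{7}$$

where the sum is over ordered pairs. We divide $O$ into three parts.

**Unscanned nodes, $O_1$:** If there are any, then $|U|=Kn$, and each pool member has at least as large a value of $c$ as each unscanned node. Since $|O_1|\le n$,

$$e(O_1)\le c(U)/K.\tag{8}$$

**Accepted or tied nodes, $O_2$:** For each such $i$, choose $j(i)\in U$ with $j(i)\preceq i$ and $h_{j(i)}(i)\ge\eta$. An accepted node chooses itself. Let $m_j$ be the sum of $e_i$ over nodes with $j(i)=j$.

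Two applications of (5) give $G_{ii'}\ge\eta^2G_{j(i)j(i')}$. By (7),

$$\sum_{i\ne i'\text{ in }O_2}e_ie_{i'}G_{j(i)j(i')}\le\theta^{3/2}E.\tag{9}$$

Define $I=\{j\in U:m_j\ge c_j/K\}$. Then $|I|\le n$ and $c(I)\le KE$. Using $\varphi(x)\le x$ and the terms of (9) with $j(i)\ne j(i')$, we obtain

$$J(I)\le K^2\sum_{p\prec j}m_pm_jG_{pj}+\theta^2c(I)\le2K^2\theta^{3/2}E.$$

This is the second assertion of the lemma.

Every node assigned to $j$ has $e_i\le c_i\le c_j$. The terms of (9) with $j(i)=j(i')=j$ therefore sum to at least $m_j(m_j-c_j)/c_j$. This is at least $4m_j$ when $m_j>5c_j$, so such indices carry total mass at most $E/4$. Indices outside $I$ carry at most $c(U)/K$. It follows that

$$e(O_2)\le E/4+c(U)/K+5c(I).\tag{10}$$

**Crowded nodes, $O_3$:** Apply (4) to the members of $U$ in order. For $p\in U$, with $S_p=\{j\in U:j\prec p\}$, put

$$v_p(i)=G^{S_p}_{ip}\Big/\sqrt{G^{S_p}_{pp}}\ \ge0.$$

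Telescoping (4), and using the monotonicity of its right side, gives

$$\begin{gathered}\sum_{p\in U}v_p(i)v_p(i')\le G_{ii'},\qquad v_p(i)v_p(j)\le h_p(i)G_{pj},\\ G_{ij}=\sum_{p\in U,\ p\preceq j}v_p(i)v_p(j)\quad\text{for }j\in U.\end{gathered}\tag{11}$$

Let $B_p=\sum_{j\in U}c_jv_p(j)$. For $x\le\eta$ we have $x\le(\sqrt\eta/\theta)\varphi(x)$. The acceptance tests thus give $\sum_{p\in S_j}h_p(j)\le\sqrt{K\eta}\lesssim1$ for every $j\in U$. Hence

$$\sum_pB_p^2=\sum_{j,j'\in U}c_jc_{j'}G_{jj'}=c(U)+2\sum_{j\in U}c_j\sum_{p\in S_j}h_p(j)\lesssim c(U).\tag{12}$$

The crowding condition, (11) and subadditivity of $\varphi$ imply

$$\Lambda\,e(O_3)\le\sum_{i\in O_3}\ \sum_{\substack{p,j\in U\\p\preceq j\prec i}}e_i\,\varphi\big(c_jv_p(j)v_p(i)\big).\tag{13}$$

For each $p$ that occurs in (13), let $i(p)$ maximize $e_iv_p(i)$ among the nodes of $O_3$ after $p$. Let $X_p$ be the sum of $e_iv_p(i)$ over the other nodes of $O_3$ after $p$.

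When $X_p^2$ is expanded, each diagonal term $(e_iv_p(i))^2$ is at most the product of $e_iv_p(i)$ and $e_{i(p)}v_p(i(p))$. Therefore

$$X_p^2\le\sum_{i\ne i'}e_ie_{i'}v_p(i)v_p(i').$$

By (11) and (7), $\sum_pX_p^2\le\theta^2E$. Using $\varphi(x)\le x$, Cauchy–Schwarz and (12), the terms of (13) with $i\ne i(p)$ contribute at most

$$\sum_pX_pB_p\lesssim\theta\sqrt{E\,c(U)}.$$

Now consider a term with $i=i(p)$. Since $i$ is not tied, $h_p(i)\le\eta$. The order $p\preceq j\prec i$ gives $e_i\le c_j\le c_p$. Thus (11) yields

$$c_jv_p(j)v_p(i)\le\eta\,c_pG_{pj}=\eta\,h_p(j).$$

Each pair $(p,j)$ occurs in at most one such term. As $\varphi(1)=\theta$, their total is at most

$$\sqrt\eta\sum_{p\preceq j\text{ in }U}c_j\varphi(h_p(j))\le\sqrt\eta\,(\Lambda+\theta)\,c(U).$$

Divide (13) by $\Lambda=\theta\sqrt K$, and note that $\sqrt\eta=2^{-t/8}\lesssim1/K$. This gives

$$e(O_3)\lesssim\sqrt{E\,c(U)/K}+c(U)/K.$$

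By the arithmetic–geometric mean inequality, $e(O_3)\le E/4+C\,c(U)/K$ for an absolute constant $C$. Adding (8) and (10) proves the first assertion. ∎

### B.2 Proof of Lemma 2

Only the first $n$ nodes of $Z$ can be kept, so $S$ is feasible. Add the kept nodes in order. By (6) and subadditivity of $h$, each node $j$ increases $\hat H$ by at least

$$\mu_j\ell_j-2\kappa c_j\cdot\frac{\theta^2}{16\kappa}\ge\frac{\theta^2c_j}{8}.$$

Every discarded node $j$ satisfies $\sum_{p\in Z,\,p\prec j}a(p,j)\ge\theta^2/(16\kappa)$. If it has at least $n$ predecessors, this follows from the term $\theta^2/n$ in $a$. Otherwise it follows because $\varphi$ is increasing and subadditive, with $\varphi(x)=x$ for $x\le\theta^2$.

Thus $\theta^2c(Z\setminus S)/8\le2\kappa J(Z)$, and $\hat H(S)\ge\theta^2c(S)/8\ge\Phi(Z)$. ∎

### B.3 Proof of Lemma 3

By (2),

$$\mathbb E\,\Phi(Z_0)\ge c(U)\big(r_0\theta^2/8-4\kappa\Lambda r_0^2\big)\ge c(U)\,r_0\theta^2/32.$$

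This proves $c(U)/K\lesssim Q_t$.

Let $\mathcal V$ be the value of (3). Taking $\xi_j=\xi_0$ on $I$ and $\xi_j=0$ elsewhere shows that $\mathcal V\ge c(I)-\theta^{-5/4}J(I)$. It remains to prove $\mathcal V\lesssim Q_t$.

Let $\mathcal V_\alpha$ be the part of the objective involving only nodes of $U_\alpha$. Nodes outside all the sets $U_\alpha$ have $x_j\le1/K$, and all pair terms are nonpositive. Hence

$$\mathcal V\le c(U)/K+\sum_{\alpha:\ \mathcal V_\alpha>0}2\alpha\,c(U_\alpha).\tag{14}$$

Fix $\alpha$ with $\mathcal V_\alpha>0$. Then

$$\sum_{p\prec j\text{ in }U_\alpha}c_ja(p,j)\langle\xi_p,\xi_j\rangle\le2\alpha\theta^{5/4}c(U_\alpha).$$

Give each pair the weight $c_ja(p,j)$. The pairs with $\langle\xi_p,\xi_j\rangle>\alpha^2/2$ have total weight at most $8K\theta^{5/4}c(U_\alpha)$. Every other pair has $\mathbb E\,g_pg_j\le-\alpha/4$.

The probability that both members of a pair enter $Z_\alpha$ is at most $\mathbb E\,Y_pY_j=r_\alpha^2D^{\mathbb E g_pg_j}$. Together with (2), this gives

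$$\mathbb E\,J(Z_\alpha)\le r_\alpha^2c(U_\alpha)\big(2\Lambda D^{-\alpha/4}+8K\theta^{5/4}D\big)\le3\Lambda D^{-\alpha/4}r_\alpha^2c(U_\alpha).$$

The last step holds for small $\theta$, because $D\le2\theta^{-1/20}$ and $\alpha\le1/2$. For such $\theta$ we also have $r_\alpha D\le1/2$. Since $\min\{1,Y\}\ge Y-Y^2$, each node enters $Z_\alpha$ with probability at least $r_\alpha-r_\alpha^2D\ge r_\alpha/2$. Therefore

$$P_t\ge c(U_\alpha)\big(r_\alpha\theta^2/16-6\kappa\Lambda D^{-\alpha/4}r_\alpha^2\big)=c(U_\alpha)\,r_\alpha\theta^2/32.$$

It follows that $\alpha\,c(U_\alpha)\lesssim\alpha K\,e^{-\alpha K/120}\,Q_t$. The sum of $xe^{-x/120}$ over any geometric progression of ratio two is bounded by an absolute constant. Substitution in (14) completes the proof. ∎

### B.4 Completion of the Proof

Starting from $O$, repeatedly delete a node whenever doing so does not decrease $\hat H$. The remaining set $O'$ has $\hat H(O')\ge\hat H(O)$ and $L(O')\le L(O)$. For each $i\in O'$, the upper bound in (6) gives

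$$w_i<\ell_i\big(1-h_{O'\setminus\{i\}}(i)\big),\qquad\text{so}\qquad h_{O'\setminus\{i\}}(i)<\mu_i.$$

The sets $O^{(t)}=O'\cap F_t$ therefore partition $O'$, and each satisfies the hypotheses of Lemma 1. Put $E_t=\mathbf 1^\top h_{O^{(t)}}$.

For small $\theta$, Lemmas 1 and 3 give $E_t\lesssim Q_t+K^2\theta^{1/4}E_t$. When $\theta$ is below a sufficiently small absolute constant, the last term can be absorbed, leaving $E_t\lesssim Q_t$. For larger $\theta$, the number $K$ is bounded, and the same conclusion follows from $c(I)\le c(U)\lesssim KQ_t$.

If all nodes of a set $X$ have $\mu_i\le\tau\le1$, then

$$W(X)\ge(1-\tau)\sum_{i\in X}\ell_i\ge(1-\tau)L(X),$$

so $\hat H(X)\le\tau L(X)$. Lemma 2 gives $P_t\le\mathbb E\,\hat H(S)$. Consequently

$$\hat H(O^{(t)})\le\theta^2\kappa E_t\lesssim\frac{\kappa^2\,2^t}{\sqrt{t+1}}\ \mathbb E\,\hat H(S).$$

Let $t^*$ be the largest integer with $4^{-t^*}>\mu/2$. The union of the sets $O^{(t)}$ with $t>t^*$ has profit at most $\mu L(O)/2\le\hat H(O)/2$. Since $\hat H$ is subadditive on disjoint sets,

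$$\frac{\hat H(O)}2\le\sum_{t\le t^*}\hat H(O^{(t)})\lesssim\frac{\kappa^2\,2^{t^*}}{\sqrt{t^*+1}}\,\mathbb E\,\hat H(S)\lesssim\frac{\kappa^2\,\mathbb E\,\hat H(S)}{\sqrt{\mu\ln(2/\mu)}}.\qquad∎$$

## Appendix C: Proof of Theorem 2

All inner products and norms in this appendix use uniform probability measure.

### C.1 Cited Results

A unique game consists of a biregular bipartite graph on $X\cup Y$ and a permutation $\pi_e$ of $[R]$ for each edge. A labeling $\omega$ satisfies $e=(x,y)$ if $\pi_e(\omega(y))=\omega(x)$. We use the conjecture in its standard biregular form [16], [17]. For every $\gamma>0$, there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies a fraction $1-\gamma$ of the edges from games where none satisfies more than a fraction $\gamma$.

Fix $t\ge4$, and put $\beta=1/t$. Let $T$ be the Markov operator on $[t]^R$ that independently replaces every coordinate by a uniformly random *different* symbol.

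Write $\mathrm{Inf}_i^{\le d}(g)$ for the sum of the squared norms of the Efron–Stein components of $g$ whose index sets contain $i$ and have size at most $d$. These influences are convex in $g$. For a $[0,1]$-valued function, each is at most one and their sum is at most $d$.

The noise stability theorem of Dinur, Mossel and Regev [14] has the following special case. For every $\varepsilon>0$ there are $d$ and $\delta>0$, independent of $R$, such that any $g:[t]^R\to[0,1]$ with all $\mathrm{Inf}_i^{\le d}(g)<\delta$ satisfies

$$\langle g,Tg\rangle\ge\Gamma(\mathbb Eg)-\varepsilon.$$

Here $\Gamma(\nu)$ is the probability that two standard Gaussians with correlation $-1/(t-1)$ both lie below their $\nu$-quantile.

Borell's reverse hypercontractive inequality [19] implies that, for Gaussians with correlation $\pm\rho$, two events of probability $\nu$, one for each variable, occur together with probability at least $\nu^{2/(1-\rho)}$. Taking $\rho=1/(t-1)$, every $g$ as above satisfies

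$$\langle g,Tg\rangle\ge(\mathbb Eg)^{2+4\beta}-\varepsilon.\tag{15}$$

### C.2 Construction

Let $t$ be the largest integer with $2\cdot4^{-t}/t\ge\mu$. Then $t\ge4$, and $\theta=2^{-t}$ satisfies $\theta\lesssim\sqrt{\mu\ln(2/\mu)}$. Set $\varepsilon=2\theta^2\beta^2$, take $d,\delta$ as above, and choose

$$\gamma\le\min\{\theta^2\beta^4,\ \varepsilon\delta^2/(4d)\}.$$

Given a game, let $V=Y\times[t]^R$ and $N=|V|$. For a function $f$ on $V$, define

$$(Bf)(x,\mathbf a)=\mathbb E_{e=(x,y)}\,f(y,\mathbf a\circ\pi_e),\qquad A=B^*TB.$$

By biregularity, $B$ and $B^*$ are contractions that preserve constants. Thus $A$ is symmetric, nonnegative and stochastic.

Use conductances $k(p,q)=\theta A_{pq}$ for $p\ne q$, with $z_g=1$, $\lambda=0$, $s\equiv1$, $F=V$ and $n=N$. Then $M=\mathrm{Id}+\theta(\mathrm{Id}-A)$. Give every node the cost

$$w=1+\theta-8\theta^2\beta,\qquad\text{and put}\qquad P=4\theta^2\beta^2N.$$

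For fixed $\mu$, the construction has polynomial size.

Let $f=\mathbf 1_S$ and $\nu=|S|/N$. Since $Mh_S$ is supported on $S$, we have $L(S)/N=\langle h_S,Mh_S\rangle$. By the Dirichlet principle, this is the minimum, over $\psi$ vanishing on $S$, of

$$\langle f+\psi,M(f+\psi)\rangle=(1+\theta)\nu-\theta\langle f,Af\rangle-2\theta\langle\psi,Af\rangle+\langle\psi,M\psi\rangle.$$

The last two terms vanish at $\psi=0$. Their sum is always at least $-\theta^2\|Af\|^2$, because $M\succeq\mathrm{Id}$. Hence

$$-\theta^2\|Af\|^2\ \le\ \frac{\hat H(S)}N-8\theta^2\beta\nu+\theta\langle f,Af\rangle\ \le\ 0.\tag{16}$$

### C.3 Completeness

Suppose $\omega$ satisfies a fraction at least $1-\gamma$ of the edges. Take

$$O=\{(y,\mathbf a):\mathbf a_{\omega(y)}=1\},\qquad f=\mathbf 1_O,$$

so that $\nu=\beta$. Let $\chi(x,\mathbf a)$ be the indicator of $\mathbf a_{\omega(x)}=1$. Then

$$\|Bf-\chi\|\le\sqrt\gamma,\qquad\langle\chi,T\chi\rangle=0,\qquad\|T\chi\|^2=\frac{\beta^2}{1-\beta}.$$

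It follows that $\langle f,Af\rangle\le2\sqrt\gamma\le2\theta\beta^2$ and

$$\|Af\|\le\frac{\beta}{\sqrt{1-\beta}}+\sqrt\gamma\le\sqrt2\,\beta.$$

By (16), $\hat H(O)\ge(8-2-2)\theta^2\beta^2N=P$. Also $L(O)\le(1+\theta)\beta N\le2\beta N$. The margin of $O$ is therefore at least $2\theta^2\beta\ge\mu$.

### C.4 Soundness

Suppose no labeling satisfies more than a fraction $\gamma$ of the edges. Fix $S$, and write $f=\mathbf 1_S$, $f_y=f(y,\cdot)$ and $g_x=(Bf)(x,\cdot)$.

Call $x$ *influential* if $\mathrm{Inf}_i^{\le d}(g_x)\ge\delta$ for some $i$, and label it by such an $i$. By convexity, at least a fraction $\delta/2$ of its edges $e=(x,y)$ satisfy

$$\mathrm{Inf}^{\le d}_{\pi_e^{-1}(i)}(f_y)\ge\delta/2.$$

Each $f_y$ has at most $2d/\delta$ coordinates with influence this large. Label $y$ by one of them at random, and label the remaining vertices arbitrarily. In expectation, this satisfies at least a fraction $\delta^2/(4d)$ of the edges at each influential vertex. The fraction of influential vertices is thus at most $4d\gamma/\delta^2\le\varepsilon$.

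Apply (15) to the other vertices, and use $\langle g_x,Tg_x\rangle\ge0$ for the influential ones. Jensen's inequality gives

$$\langle f,Af\rangle=\mathbb E_x\langle g_x,Tg_x\rangle\ge\nu^{2+4\beta}-2\varepsilon.$$

By (16),

$$\hat H(S)/N\le8\theta^2\beta\nu-\theta\nu^{2+4\beta}+4\theta^3\beta^2.\tag{17}$$

If $\nu\le\theta\beta$, the right side is at most $12\theta^3\beta^2$. Otherwise $\nu\ge\theta^2$, so $\nu^{4\beta}\ge2^{-8}$, and

$$8\theta^2\beta\nu-\theta\nu^{2+4\beta}\le8\theta^2\beta\nu-\theta\nu^2/256\le4096\,\theta^3\beta^2.$$

In both cases,

$$\hat H(S)\le4100\,\theta^3\beta^2N=1025\,\theta P\lesssim\sqrt{\mu\ln(2/\mu)}\,P.$$

Finally, we check that $\hat H(S)<P$ for every $t\ge4$, so that the first case of the theorem fails. If $\nu\le0.4\beta$, the right side of (17) is at most $(3.2+4\theta)\theta^2\beta^2<4\theta^2\beta^2$.

If $\nu>0.4\beta$, then $\nu^{4\beta}\ge\varrho_t:=(0.4/t)^{4/t}$. Maximizing the resulting quadratic bounds (17) by $(16\theta/\varrho_t+4\theta)\theta^2\beta^2$. For $t\ge5$ we have $\varrho_t\ge0.13$ and $\theta\le1/32$, so this is below $4\theta^2\beta^2$. For $t=4$, the right side of (17) is $(\nu/8-\nu^3)/16+2^{-14}$, whose maximum is about $0.00112$. This exceeds $P/N=2^{-10}$, so for $t=4$ we raise the threshold to $P=5\theta^2\beta^2N$, that is, $P/N=5/4096>0.00122$. We also require $\gamma\le\theta^2\beta^4/4$. Completeness then gives $\hat H(O)\ge(8-1-2)\theta^2\beta^2N=P$, and the margin and soundness bounds remain valid. ∎
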